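# On the Stability of Monotone Variational Inequalities in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is given for the stability of a solvable monotone variational inequality of general form in an arbitrary real Banach space. The problems are hemicontinuous, and concave and upper semicontinuous in the second variable. The perturbations are small relative to $\|x-y\|$ on bounded sets. The condition says that the approximate solutions in the bidual form a bounded subset of the space itself. For bounded constraint sets or coercive problems, the distance to the unsolvable problems is computed exactly. For convex minimization, the threshold at which continuous monotone perturbations can destroy solvability is shown to equal the threshold for constant ones.

## 1. Introduction

Suppose that a problem depending on a parameter $t$ can be solved at $t^0$. One wants to know whether the neighbouring problems can be solved too, and whether their solutions stay close. LÊ VĂN CHÓNG [9] studied these questions for

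$$\text{find } x\in C \text{ such that } f(x,y,t)\le 0 \text{ for all } y\in C, \tag{$P_t$}$$

where $f(\cdot,\cdot,t)$ is monotone and $C$ is a closed convex set in a reflexive Banach space. He proved stability when a level set of $f$ is bounded uniformly in $t$, so that all solutions lie in one weakly compact set.

Further criteria are due to MCLINDEN [10] in finite dimensions, and to ADLY, ERNST and THÉRA [1] and HE [6] in reflexive spaces. For perturbations of the right-hand side in reflexive spaces, the answer is contained in ROCKAFELLAR's work on local boundedness [16].

Spaces such as $L^1$ and $C[0,1]$ behave differently. In nonreflexive spaces solutions may escape to the bidual, and a coercive maximal monotone operator need not have dense range (GOSSEZ [4, 5]). Even the sum theorem fails (YANG [20]). For minimization problems, solvability under *all* linear perturbations forces weak compactness (JAMES [7], ORIHUELA and RUIZ GALÁN [13], SAINT RAYMOND [17]). We know of no earlier necessary and sufficient condition for stability under *small monotone* perturbations in general Banach spaces.

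For the class of problems specified in Section 2 we prove the following.

1. The infimum of the sizes of the continuous monotone perturbations that destroy solvability is given by an exact formula. For bounded $C$ or coercive problems it equals the distance to the set of all unsolvable problems of the class (Theorem 2.1). This is a radius theorem in the spirit of DONTCHEV, LEWIS and ROCKAFELLAR [3], with existence in place of metric regularity.
2. A solvable problem is stable under all perturbations satisfying Assumptions 2.1 and 2.2 if and only if its approximate solutions in the bidual form a bounded subset of the space. In particular, if solutions persist under all such perturbations, then weak compactness and weak upper semicontinuity of the solution sets follow automatically (Theorem 2.2).
3. A monotone hemicontinuous operator with bounded range gives a solvable variational inequality as soon as every constant operator in a uniform neighbourhood of the convex hull of its range does (Theorem 3.1). Consequently, the stability of a convex minimization problem can be tested with linear functionals alone.

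The criterion is strictly weaker than confinement of the perturbed solutions to a weakly compact set (Example 3.1). The main tool is a continuous monotone operator that points almost exactly away from a prescribed point of the bidual (Lemma 2.3).

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $U^*$ is the closed unit ball of $X^*$. The set $C\subset X$ is non-empty, closed and convex, and $C_R=\{x\in C:\|x\|\le R\}$. Further, $T$ is a metric space and $t^0\in T$. We put $\inf\emptyset=\infty$.

## 2. Definitions and main results

Let $\mathcal M$ be the class of functions $g:C\times C\to\mathbf R$ used in [9, 11]. Its members have the following properties:

- $g$ is *monotone*: $g(x,x)=0$ and $g(x,y)+g(y,x)\ge0$;
- $g$ is *hemicontinuous*: $\lambda\mapsto g(x+\lambda(y-x),y)$ is lower semicontinuous on $[0,1]$;
- each $g(x,\cdot)$ is concave and upper semicontinuous.

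The class is closed under addition. It contains $\langle Ax,x-y\rangle$ for every monotone hemicontinuous $A:C\to X^*$, and $\varphi(x)-\varphi(y)$ for every convex lower semicontinuous $\varphi:C\to\mathbf R$. Put

$$S(g)=\{x\in C: g(x,y)\le0\text{ for all }y\in C\}.$$

We write $g+A$ for $g(x,y)+\langle Ax,x-y\rangle$, and $g-v$ when $A$ is the constant $-v\in X^*$. Perturbations are measured by

$$\|A\|_\infty=\sup_x\|Ax\|,\qquad d(g,h)=\sup_{x\ne y}\frac{|g(x,y)-h(x,y)|}{\|x-y\|}.$$

The restriction of $g$ to $C_R\times C_R$ is denoted by $g^R$, and $g^\infty=g$. Every definition applies to $g^R$ with $C_R$ in place of $C$.

Write $f_t=f(\cdot,\cdot,t)$. Following [9], we call $(P_t)$ *stable at* $t^0$ if two conditions hold. First, $S(f_t)$ is non-empty, convex and weakly compact for $t$ near $t^0$. Second, each weakly open set containing $S(f_{t^0})$ contains $S(f_t)$ for $t$ near $t^0$.

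**Assumption 2.1:** $f_t\in\mathcal M$ for every $t\in T$.

**Assumption 2.2:** $d(f_t^R,f_{t^0}^R)\to0$ as $t\to t^0$, for every finite $R$.

For operators, Assumption 2.2 holds when $A(\cdot,t)\to A(\cdot,t^0)$ uniformly on bounded sets.

We extend $g\in\mathcal M$ to the bidual in its second variable. For $z\in C$ and $\xi\in X^{**}$ let

$$\bar g(z,\xi)=\inf\{\langle u,\xi\rangle+c:\ u\in X^*,\ c\in\mathbf R,\ g(z,y)\le\langle u,y\rangle+c\text{ for all }y\in C\}.$$

The function $\bar g(z,\cdot)$ is concave and weak\* upper semicontinuous. By the Fenchel–Moreau theorem it equals $g(z,\cdot)$ on $C$ and $-\infty$ on $X\setminus C$. If $g$ comes from an operator $A$, then $\bar g(z,\xi)=\langle Az,z-\xi\rangle$ on the weak\* closure of $C$, and $\bar g(z,\xi)=-\infty$ elsewhere.

For $\rho\ge0$ define the set of *approximate solutions in the bidual*

$$N_\rho(g)=\{\xi\in X^{**}:\ \bar g(z,\xi)\ge-\rho\|\xi-z\|\text{ for all }z\in C\}.$$

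For points of $X$, inequalities of this type occur in VERONA and VERONA [19]. We shall compare four numbers:

$$\begin{aligned}
\ell(g)&=\inf\{\|v\|:\ v\in X^*,\ S(g-v)=\emptyset\},\\
r(g)&=\inf\{\|B\|_\infty:\ B:X\to X^*\text{ monotone and norm continuous},\ S(g+B)=\emptyset\},\\
D(g)&=\inf\{d(g,h):\ h\in\mathcal M,\ S(h)=\emptyset\},\\
s(g)&=\inf\{\rho\ge0:\ N_\rho(g)\not\subset X\}.
\end{aligned}$$

Clearly $D(g)\le r(g)\le\ell(g)$. The last number involves only the unperturbed problem:

$$s(g)=\inf_{\xi\in X^{**}\setminus X}\ \sup_{z\in C}\frac{\max\{-\bar g(z,\xi),0\}}{\|\xi-z\|}.$$

We use four standard facts about $g\in\mathcal M$.

**(F1)** A point $x\in C$ belongs to $S(g)$ if and only if $g(z,x)\ge0$ for all $z\in C$. Hence $S(g)=N_0(g)\cap X$, and this set is convex.

**(F2)** Every polytope $P\subset C$ contains a point $x$ with $g(x,y)\le0$ for all $y\in P$.

**(F3)** If $x\in C$ and $g(x,y)\le0$ for all $y\in C$ near $x$, then $x\in S(g)$.

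**(F4)** If $S(g-v)\neq\emptyset$ for all $v$ near $v_0$, then these sets are uniformly bounded for $v$ in some neighbourhood of $v_0$.

Facts (F1) and (F2) are MOSCO's results [11: Lemma 3.1, Theorem 3.1], applied to segments and polytopes. Fact (F3) follows from concavity and $g(x,x)=0$. For (F4), note that $x\in S(g-v)$ and $x'\in S(g-v')$ imply

$$0\le g(x,x')+g(x',x)\le\langle v-v',x-x'\rangle.$$

So $v\mapsto S(g-v)$ is a monotone operator on the Banach space $X^*$. It is therefore locally bounded at interior points of its domain [14, 16].

**Theorem 2.1:** *For every $g\in\mathcal M$,*

$$r(g)=\min\{\ell(g),s(g)\}.$$

*If $C$ is bounded, or if there is $y_0\in C$ with $g(x,y_0)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $C$, then*

$$D(g)=r(g)=s(g).$$

The proof rests on four lemmas.

**Lemma 2.1:** *If $g,h\in\mathcal M$ and $d(g,h)\le\delta<\infty$, then $N_\rho(h)\subset N_{\rho+\delta}(g)$.*

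**Lemma 2.2:** *Let $h\in\mathcal M$. Then $N_0(h)\ne\emptyset$ in each of the following cases:*

(a) *The set $\{x\in C:h(x,y_0)\le0\}$ is bounded for some $y_0\in C$.*

(b) *$h=g+A$, where $g\in\mathcal M$, the operator $A:C\to X^*$ is monotone and hemicontinuous with $\|A\|_\infty<\infty$, and there is $b\in C$ such that $S(g-v)\ne\emptyset$ for all $v$ near $-Ab$.*

**Lemma 2.3:** *For every $\xi\in X^{**}$ and $\varepsilon>0$ there is a norm continuous monotone operator $B:X\to U^*$ with*

$$\langle Bx,x-\xi\rangle\ge\|x-\xi\|-\varepsilon\qquad\text{for all }x\in X.$$

**Lemma 2.4:** *Let $g\in\mathcal M$ and $0<\eta<r(g)$. For every $\xi\in X^{**}$ and $\varepsilon>0$ there are $v\in\eta U^*$ and $z\in S(g-v)$ with*

$$\langle v,\xi-z\rangle\ge\eta\|\xi-z\|-\varepsilon. \tag{2.1}$$

*Moreover, let $Z=\bigcup_{\|v\|\le\eta}S(g-v)$. If $Z\subset C_R$ with $R\le\infty$, and $0\le\rho<\eta$, then $N_\rho(g^R)$ lies in the norm closure of $Z$.*

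**Proof of Lemma 2.1:** Fix $z\in C$ and a continuous affine majorant $a$ of $g(z,\cdot)$. On $C$ the concave function $h(z,\cdot)-a$ lies below $\delta\|\cdot-z\|$. The Hahn–Banach theorem gives a continuous affine $a'$ with $h(z,\cdot)-a\le a'$ on $C$ and $a'\le\delta\|\cdot-z\|$ on $X$. Thus $a'(z)\le0$, and the linear part of $a'$ has norm at most $\delta$. Extending $a$ and $a'$ canonically to $X^{**}$, we obtain

$$\bar h(z,\xi)\le a(\xi)+a'(\xi)\le a(\xi)+\delta\|\xi-z\|.$$

Taking the infimum over $a$ gives $\bar h(z,\xi)\le\bar g(z,\xi)+\delta\|\xi-z\|$. ∎

**Proof of Lemma 2.2:** For each polytope $P\subset C$ choose $x_P\in P$ by (F2), applied to $h$. By monotonicity, $h(z,x_P)\ge0$ for $z\in P$. We direct the polytopes by inclusion.

(a) The points $x_P$ with $y_0\in P$ form a bounded net. Since each $\bar h(z,\cdot)$ is weak\* upper semicontinuous, any weak\* cluster point lies in $N_0(h)$.

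(b) Put $v_0=-Ab$. By (F4) there are $\delta,M>0$ such that for $\|v-v_0\|\le\delta$ we can choose $z_v\in S(g-v)\cap C_M$. If $z_v\in P$, then

$$\langle Ax_P,x_P-z_v\rangle\le-g(x_P,z_v)\le g(z_v,x_P)\le\langle v,z_v-x_P\rangle.$$

The monotonicity of $A$ gives

$$\langle Ax_P,x_P-z_v\rangle\ge-\langle v_0,x_P-b\rangle-\|A\|_\infty\|b-z_v\|.$$

Together these yield $\langle v-v_0,x_P\rangle\le L$, with $L$ independent of $v$ and $P$.

For finite $R\ge M$ let $\xi_R$ be a weak\* cluster point of the net $(x_P)_{P\subset C_R}$. Then $\langle v-v_0,\xi_R\rangle\le L$ whenever $\|v-v_0\|\le\delta$, so $\|\xi_R\|\le L/\delta$. Also $\bar h(z,\xi_R)\ge0$ for $z\in C_R$. A weak\* cluster point of $\xi_R$ as $R\to\infty$ belongs to $N_0(h)$. ∎

**Proof of Lemma 2.3:** Well-order $U^*$ as $(u_\alpha)$ and put

$$a_\alpha(x)=\langle u_\alpha,x-\xi\rangle-\|x-\xi\|+\varepsilon.$$

Then $\sup_\alpha a_\alpha(x)=\varepsilon$. Define

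$$p_\alpha^-(x)=\sup\big(\{0\}\cup\{a_\beta(x):\beta<\alpha\}\big),\qquad p_\alpha=\max\{p_\alpha^-,a_\alpha\},\qquad c_\alpha=p_\alpha-p_\alpha^-.$$

Thus $c_\alpha(x)$ is the amount by which $a_\alpha(x)$ raises the running supremum.

For fixed $x$, the intervals $[p_\alpha^-(x),p_\alpha(x))$ are disjoint subsets of $[0,\varepsilon)$, so only countably many are non-empty. Each $\tau\in[0,\varepsilon)$ lies in the interval belonging to the first $\alpha$ with $a_\alpha(x)>\tau$. Adding lengths, we get

$$\sum_{\beta\le\alpha}c_\beta(x)=p_\alpha(x),\qquad\sum_\alpha c_\alpha(x)=\varepsilon. \tag{2.2}$$

Set

$$Bx=\frac1\varepsilon\sum_\alpha c_\alpha(x)\,u_\alpha\in U^*.$$

If $c_\alpha(x)>0$, then $a_\alpha(x)=p_\alpha(x)>0$, and so $\langle u_\alpha,x-\xi\rangle>\|x-\xi\|-\varepsilon$. Averaging gives the required inequality.

For $x,x'\in X$ let $\Delta_\alpha=c_\alpha(x)-c_\alpha(x')$. By (2.2), $\sum\Delta_\alpha=0$, whence

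$$\varepsilon\|Bx-Bx'\|\le\sum|\Delta_\alpha|=2\sum\max\{\Delta_\alpha,0\}.$$

All $a_\alpha$ are $2$-Lipschitz, so each $c_\alpha$ is continuous. Since $\max\{\Delta_\alpha,0\}\le c_\alpha(x)$, dominated convergence shows that $Bx'\to Bx$ as $x'\to x$.

It remains to prove monotonicity. If $\Delta_\alpha>0$, then $a_\alpha(x)=p_\alpha(x)$ and $a_\alpha(x')\le p_\alpha(x')$. If $\Delta_\alpha<0$, the same holds with $x$ and $x'$ interchanged. Using first $\sum\Delta_\alpha=0$, then this observation, and then (2.2), we obtain

$$\begin{aligned}
\varepsilon\langle Bx-Bx',x-x'\rangle&=\sum_\alpha\Delta_\alpha\big(a_\alpha(x)-a_\alpha(x')\big)\ge\sum_\alpha\Delta_\alpha\big(p_\alpha(x)-p_\alpha(x')\big)\\
&=\sum_\alpha\sum_{\beta\le\alpha}\Delta_\alpha\Delta_\beta=\frac12\Big(\sum_\alpha\Delta_\alpha\Big)^2+\frac12\sum_\alpha\Delta_\alpha^2\ge0.
\end{aligned}$$

All the series converge absolutely. ∎

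The last identity is the one behind the triangular operators of GOSSEZ [5] and of BAUSCHKE, BORWEIN, WANG and YAO [2].

**Proof of Lemma 2.4:** Take $B$ from Lemma 2.3, with $\varepsilon/\eta$ in place of $\varepsilon$. Since $\eta<r(g)$, there is $z\in S(g+\eta B)$. With $v=-\eta Bz$ we have $z\in S(g-v)$ and (2.1).

Now let $\xi\in N_\rho(g^R)$. The function $\langle v,z-\cdot\rangle$ majorizes $g(z,\cdot)$, and $z\in C_R$. Hence

$$-\rho\|\xi-z\|\le\overline{g^R}(z,\xi)\le\langle v,z-\xi\rangle\le-\eta\|\xi-z\|+\varepsilon.$$

So $\operatorname{dist}(\xi,Z)\le\varepsilon/(\eta-\rho)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 2.1:** Lemma 2.4 with $R=\infty$ shows that $N_\rho(g)\subset X$ for all $\rho<r(g)$. Hence $r(g)\le s(g)$, and we already know that $r(g)\le\ell(g)$.

Conversely, let $B$ be monotone and continuous with $\eta=\|B\|_\infty<\min\{\ell(g),s(g)\}$. Lemmas 2.2(b) and 2.1 give

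$$\emptyset\ne N_0(g+B)\subset N_\eta(g)\subset X.$$

By (F1), $S(g+B)\neq\emptyset$. This proves the first formula.

Under the additional hypothesis, each $h\in\mathcal M$ with $\delta=d(g,h)<s(g)$ satisfies condition (a) of Lemma 2.2. Then $\emptyset\ne N_0(h)\subset N_\delta(g)\subset X$, so $S(h)\ne\emptyset$. Therefore $s(g)\le D(g)\le r(g)\le s(g)$. ∎

We come to the main stability theorem.

**Theorem 2.2:** *Let $g\in\mathcal M$ and $S(g)\ne\emptyset$. The following conditions are equivalent:*

(i) *For some $\rho>0$, the set $N_\rho(g)$ is a bounded subset of $X$.*

(ii) *$r(g)>0$.*

(iii) *For every family satisfying Assumptions 2.1 and 2.2 with $f_{t^0}=g$, Problem $(P_t)$ has a solution for all $t$ near $t^0$.*

(iv) *For every such family, Problem $(P_t)$ is stable at $t^0$.*

**Proof:** (i) ⇒ (ii): We have $s(g)\ge\rho$. By Theorem 2.1 it suffices to show $\ell(g)\ge\rho/2$. Take $x_0\in S(g)$, and choose $M$ such that $\|x-x_0\|<M$ on $N_\rho(g)$. For $\|v\|<\rho/2$ put

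$$\psi(x)=\frac\rho2\max\{\|x-x_0\|-M,0\},\qquad h(x,y)=g(x,y)-\langle v,x-y\rangle+\psi(x)-\psi(y).$$

Then $h\in\mathcal M$ and $d(g,h)\le\rho$. Moreover $h(x,x_0)\ge\psi(x)-\|v\|\,\|x-x_0\|$, which is positive for large $\|x\|$. By Lemmas 2.2(a) and 2.1 there is a point $x\in N_0(h)\subset N_\rho(g)\subset X$. Thus $x\in S(h)$, and $\psi$ vanishes near $x$. By (F3), $x\in S(g-v)$.

(ii) ⇒ (iv): Since $\ell(g)\ge r(g)>0$, fact (F4) gives $\eta\in(0,r(g))$ and $M$ such that the set $Z$ of Lemma 2.4 lies in $C_M$. Put $R=M+1$ and $\delta_t=d(f_t^R,g^R)$. For $t$ near $t^0$ we have $\delta_t<\eta$. Lemmas 2.2(a), 2.1 and 2.4 then give

$$\emptyset\ne N_0(f_t^R)\subset N_{\delta_t}(g^R)\subset C_M.$$

The set $N_0(f_t^R)$ is convex, bounded and weak\* closed in $X^{**}$. Since it lies in $X$, it is weakly compact and equals $S(f_t^R)$.

Its points have norm less than $R$, so they belong to $S(f_t)$ by (F3). On the other hand, $S(f_t)\cap C_R\subset S(f_t^R)\subset C_M$. The convex set $S(f_t)$ thus meets $C_M$ and misses $C_R\setminus C_M$, so it lies in $C_M$. We conclude that

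$$S(f_t)=N_0(f_t^R)\subset C_M\qquad\text{for all $t$ near $t^0$}. \tag{2.3}$$

Suppose that $\Omega\supset S(g)$ is weakly open, $t_k\to t^0$ and $x_k\in S(f_{t_k})\setminus\Omega$. By (2.3), $(x_k)$ has a weak\* cluster point $\xi\in X^{**}$. For $z\in C_R$ and large $k$,

$$g(z,x_k)\ge f_{t_k}(z,x_k)-2R\delta_{t_k}\ge-2R\delta_{t_k}.$$

Hence $\xi\in N_0(g^R)=S(g)\subset\Omega$. So $\xi$ is a weak cluster point in $X$ of a sequence outside $\Omega$, which is impossible.

(iv) ⇒ (iii) is immediate.

(iii) ⇒ (ii): If $r(g)=0$, choose continuous monotone $B_n$ with $\|B_n\|_\infty\to0$ and $S(g+B_n)=\emptyset$. On $T=\{0,1,\frac12,\dots\}$ the family $f_0=g$, $f_{1/n}=g+B_n$ violates (iii). ∎

**Remark 2.1:** In every Banach space, the problems satisfying (i) are dense among the solvable ones with respect to $d$. Indeed, let $x_0\in S(g)$ and

$$h(x,y)=g(x,y)+\varepsilon\|x-x_0\|-\varepsilon\|y-x_0\|.$$

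Then $x_0\in S(h)$ and $\bar h(x_0,\xi)\le-\varepsilon\|\xi-x_0\|$, so $N_\rho(h)=\{x_0\}$ for $\rho<\varepsilon$. By Lemma 2.1, condition (i) is also open.

**Remark 2.2:** Assumption 2.2 requires a uniformity in $x$ that is not required in [9]. Some such requirement is unavoidable in Theorem 2.2. On $\ell^2$ the convex functions $\sum_{k<n}x_k^2+e^{x_n}/n$ have no minimizer, yet they converge pointwise to $\|x\|^2$. In a nonreflexive space even uniform convergence of the values is insufficient: for $t>0$ the set of minimizers of $\max\{\|x\|,t\}$ is not weakly compact. In both cases the limit problem satisfies (i).

## 3. Special cases

If $X$ is reflexive, then $s(g)=\infty$. Theorem 2.1 gives $r(g)=\ell(g)$, and (i) is an ordinary a priori bound. We now show that for minimization problems the equality $r=\ell$ holds without reflexivity.

Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous, extended by $+\infty$ outside $C$. Let $\varphi^*$ be its conjugate, and put

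$$\Lambda=\{v\in X^*:\ \varphi-v\text{ attains its infimum}\}.$$

Consider the variational inequality

$$x\in C,\qquad\langle Ax,x-y\rangle+\varphi(x)-\varphi(y)\le0\quad\text{for all }y\in C. \tag{3.1}$$

**Theorem 3.1:** *Let $A:C\to X^*$ be monotone and hemicontinuous, with bounded range. Suppose that for some $\delta>0$*

$$\operatorname{co}(-A(C))+\delta U^*\subset\Lambda.$$

*Then (3.1) has a solution and satisfies conditions* (i)–(iv) *of Theorem 2.2.*

We need a local form of James's theorem. Its proof follows the method of PRYCE [15] and SIMONS [18], with the induction arranged as in OJA [12]. For related results on norms see JIMÉNEZ SEVILLA and MORENO [8].

**Lemma 3.1:** *If $v_0$ is an interior point of $\Lambda$, then the subdifferential $\partial\varphi^*(v_0)\subset X^{**}$ is contained in $X$.*

**Proof:** We may assume that $v_0=0$ and $\min\varphi=\varphi(x_0)=0$. The lower semicontinuous convex function $\varphi^*$ is finite on $\Lambda$, hence continuous on its interior. Choose $\delta>0$ such that $\delta U^*\subset\Lambda$ and $\varphi^*\le1$ on $\delta U^*$. Then $\varphi(x)\ge\delta\|x\|-1$.

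For functions $F:X\to\mathbf R$ with $|F(x)|\le\delta\|x\|/2$ put

$$p(F)=\sup_{x\in C}\,[F(x)-\varphi(x)].$$

This supremum is finite, and it is unchanged if we require $\|x\|\le\|x_0\|+2/\delta$. Hence the functions of $w$ of the form $p(w-m)$ that occur below are Lipschitz.

Suppose that $\xi\in\partial\varphi^*(0)\setminus X$. Then $\varphi^{**}(\xi)=0$, so $(\xi,0)$ lies in the weak\* closure of the epigraph of $\varphi$. Fix $0<c<\frac\delta4\operatorname{dist}(\xi,X)$. We choose alternately $w_n\in\frac\delta4U^*$ and $x_n\in C$ with

$$\langle w_n,\xi\rangle>c,\qquad\langle w_n,x_k\rangle=0\ \ (k<n),\qquad\varphi(x_n)\le\frac1n,\qquad\langle w_k,x_n\rangle>c\ \ (k\le n). \tag{3.2}$$

The choice of $w_n$ is possible because the norm of $\xi$ on the annihilator of a finite-dimensional subspace $Y\subset X$ equals $\operatorname{dist}(\xi,Y)$. Let $W$ be the norm closed convex hull of $(w_n)$.

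*Step 1: a subsequence.* Let $(a_k)$ be a dense sequence in $W$ in which each term occurs infinitely often. Start with $I_1=\mathbf N$. Given an infinite set $I_k$, put $m_k(x)=\liminf_{n\in I_k}\langle w_n,x\rangle$ and choose $y_k\in C$ with

$$\langle a_k,y_k\rangle-m_k(y_k)-\varphi(y_k)>p(a_k-m_k)-1/k.$$

Then choose an infinite set $I_{k+1}\subset I_k$ along which $\langle w_n,y_k\rangle\to m_k(y_k)$.

Let $(w_n')$ be a diagonal subsequence, with pointwise lower and upper limits $\underline w$ and $\overline w$. We have $\underline w\ge m_k$ and $\overline w(y_k)=m_k(y_k)$. Therefore $p(a_k-\overline w)\ge p(a_k-\underline w)-1/k$. By density, and since $\underline w\le\overline w$,

$$q(w):=p(w-\overline w)=p(w-\underline w)\qquad(w\in W).$$

Consequently

$$\varphi^*(w-e)=q(w)\quad\text{for all $w\in W$ and all $e\in X^*$ with }\underline w\le e\le\overline w. \tag{3.3}$$

By (3.2), $\overline w(x_k)=0$ for all $k$. Testing with $x_k$ and letting $k\to\infty$ shows that $q\ge c$ on the convex hull of $(w_n)$, and hence on $W$.

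*Step 2: a functional outside $\Lambda$.* Let $W_n$ be the norm closed convex hull of $\{w_k':k\ge n\}$. Choose successively $b_n\in W_n$ such that, with $\sigma_n=\sum_{k<n}2^{-k}b_k$,

$$q(\sigma_n+2^{1-n}b_n)\le\inf_{b\in W_n}q(\sigma_n+2^{1-n}b)+4^{-n}c.$$

Put $u_n=2^{n-1}\sum_{k\ge n}2^{-k}b_k\in W_n$. Then

$$u_1=\sigma_n+2^{1-n}u_n,\qquad b_n-u_n=u_n-u_{n+1}.$$

Let $e$ be a weak\* cluster point of $(u_n)$. It satisfies $\underline w\le e\le\overline w$.

Since $\|u_1-e\|\le\delta/2$, the function $\varphi-(u_1-e)$ has a minimizer $x$. By (3.3), the affine function $F(w)=\langle w-e,x\rangle-\varphi(x)$ satisfies $F\le q$ on $W$ and $F(u_1)=q(u_1)\ge c$. The choice of $b_n$ gives

$$F(\sigma_n+2^{1-n}b_n)\le F(u_1)+4^{-n}c,$$

that is, $\langle u_n-u_{n+1},x\rangle\le2^{-n-1}c$. Summing, we find $F(u_n)\ge c/2$ for all $n$. Passing to the cluster point $e$ gives $-\varphi(x)\ge c/2$, contrary to $\varphi\ge0$. ∎

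**Proof of Theorem 3.1:** Let $h(x,y)$ be the left-hand side of (3.1). By Lemma 2.2(b) there is $\xi\in N_0(h)$. We show that $\xi\in X$.

Let $K$ be the norm closure of $\operatorname{co}(-A(C))+\frac\delta2U^*$. It is a bounded convex subset of the interior of $\Lambda$. The function $\Psi(u)=\varphi^*(u)-\langle u,\xi\rangle$ is continuous on that interior and bounded below on $K$.

Given $\varepsilon>0$, Ekeland's principle (see [14]) yields $v\in K$ that minimizes $\Psi+\varepsilon\|\cdot-v\|$ on $K$. By the subdifferential sum rule there is $z\in\partial\varphi^*(v)$ with

$$\langle v-u,\xi-z\rangle\ge-\varepsilon\operatorname{diam}K\qquad\text{for all }u\in K.$$

By Lemma 3.1, $z\in X$. Hence $z$ lies in $C$ and minimizes $\varphi-v$. Letting $u$ range over $-Az+\frac\delta2U^*$, we obtain

$$\langle v+Az,\xi-z\rangle\ge\frac\delta2\|\xi-z\|-\varepsilon\operatorname{diam}K.$$

On the other hand, $h(z,y)\le\langle v+Az,z-y\rangle$ for all $y\in C$, so

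$$0\le\bar h(z,\xi)\le\langle v+Az,z-\xi\rangle.$$

It follows that $\operatorname{dist}(\xi,X)\le2\varepsilon\operatorname{diam}K/\delta$. As $\varepsilon$ is arbitrary, $\xi\in X$, and $\xi$ solves (3.1) by (F1).

If $B$ is continuous and monotone with $\|B\|_\infty<\delta$, then $A+B$ satisfies the hypothesis with $\delta-\|B\|_\infty$ in place of $\delta$. Thus $r(h)\ge\delta$, and Theorem 2.2 applies. ∎

**Corollary 3.1:** *For $g(x,y)=\varphi(x)-\varphi(y)$ we have $r(g)=\ell(g)$. In particular, the problem of minimizing $\varphi$ is stable in all families satisfying Assumptions 2.1 and 2.2 if and only if $\varphi-v$ attains its infimum for all $v$ in a neighbourhood of $0$.*

**Proof:** Theorem 3.1 applies to every continuous monotone $B$ with $\|B\|_\infty<\ell(g)$. Hence $r(g)\ge\ell(g)$, and equality holds. The second assertion follows from Theorem 2.2. ∎

The perturbed problems in this corollary need not be minimization problems. James's theorem [7] is the limiting case where $C$ is bounded, $\varphi=0$ on $C$ and $\ell(g)=\infty$. Then $s(g)=\infty$, so $N_0(g)$, which is the weak\* closure of $C$, lies in $X$.

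At the opposite extreme are continuous equations in nonreflexive spaces.

**Proposition 3.1:** *Let $X$ be nonreflexive, $C=X$, and $g(x,y)=\langle Ax,x-y\rangle$ with $A$ monotone and hemicontinuous. If $A$ is norm continuous at a point $x_0$ with $Ax_0=0$, then $r(g)=0$.*

**Proof:** Suppose that $0<\eta<r(g)$. Take $\omega\in X^{**}\setminus X$ of norm one and $\tau>0$. Apply (2.1) with $\xi=x_0+\tau\omega$ and $\varepsilon=\tau^2$. Here $v=Az$, and $\langle Az,x_0-z\rangle\le0$ by monotonicity. Hence

$$\tau\eta\ge\tau\|Az\|\ge\eta\|\xi-z\|-\tau^2\ge\eta\tau\operatorname{dist}(\omega,X)-\tau^2.$$

As $\tau\to0$ we get $z\to x_0$, while $\|Az\|$ stays away from zero. This contradicts continuity. ∎

**Example 3.1** (stability without a common compact set): Let

$$X=\ell^2\times\ell^1,\qquad C=\{(p,q):p_i^2\le q_i\text{ for all }i\},$$

and let $\varphi=0$ on $C$. The set $\Lambda$ contains every $(a,b)\in\ell^2\times\ell^\infty$ with $\sup_i b_i<0$. The unique minimizer is given by $p_i=a_i/(2|b_i|)$ and $q_i=p_i^2$.

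Let $A=(A_1,A_2)$ be monotone and hemicontinuous with bounded range, and suppose that the coordinates of $A_2x$, $x\in C$, have a common positive lower bound. By Theorem 3.1, problem (3.1) is solvable and satisfies (i)–(iv).

Now take $A\equiv(0,\mathbf 1)$, where $\mathbf 1=(1,1,\dots)$. Subtracting $v=(2\tau e_i,0)$ gives the unique solution $(\tau e_i,\tau^2e_i)$. However small $\tau>0$ is, no weakly compact set contains these points for all $i$.

**Example 3.2** (constant perturbations do not suffice in general): Let $X=\ell^1$, let $C$ be its positive cone, and let $(Ax)_n=x_1+\dots+x_n$. Then

$$\langle Ax,x\rangle=\tfrac12\Big(\sum x_n\Big)^2+\tfrac12\sum x_n^2,$$

so $A$ is strictly monotone and coercive on $C$. For $c\ge0$ the function $g_c(x,y)=\langle Ax+c\mathbf 1,x-y\rangle$ describes the complementarity problem

$$x\ge0,\qquad Ax+c\mathbf 1\ge0,\qquad\langle Ax+c\mathbf 1,x\rangle=0.$$

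For every $v\in\ell^\infty$, the sequence with partial sums $\max\{0,v_1-c,\dots,v_n-c\}$ belongs to $S(g_c-v)$. Hence $\ell(g_c)=\infty$.

Every $\xi$ in the weak\* closure of $C$ satisfies $\bar g_c(0,\xi)=-c\|\xi\|$, so $s(g_c)\ge c$. Let $\omega\in X^{**}\setminus X$ be a weak\* cluster point of the unit vectors. For $z\in C$ and $\tau>0$ we have $\langle Az,\omega\rangle=\|z\|\le\|\tau\omega-z\|$. Thus $\tau\omega\in N_\tau(g_0)\subset N_{\tau+c}(g_c)$, and $s(g_c)\le c$. By Theorem 2.1,

$$D(g_c)=r(g_c)=c.$$

For $c=0$ the problem is uniquely solvable for every right-hand side, and $C$ is a pointed cone in the sense of [9]. Nevertheless, there are arbitrarily small continuous monotone perturbations that leave it without a solution.
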